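\documentclass[12pt, oneside]{article}
\usepackage[a4paper, left=3cm, right=2cm, top=3cm, bottom=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,bbm,enumitem,hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\x}{\bm{x}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{remark}[theo]{Remark}

\title{A short proof of fast rates for classification with Barron regular boundaries under margin conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\emergencystretch 3em
\maketitle

\begin{abstract}
We give short, self-contained proofs of the rates of Garc\'ia and Petersen for classifiers with Barron-regular decision boundary and margin exponent $\gamma$. ReLU networks with three hidden layers and $O(N)$ neurons achieve the error $O(N^{-\gamma/2})$, and hinge loss minimization on $n$ samples achieves the error $O(n^{-\gamma/(2+\gamma)}(1+\log n))$. The network is given by one formula, and the only probabilistic tool is Markov's inequality. Both rates are proved for the whole class and without the assumption of tube compatibility. We also recover the explicit constant of the original approximation theorem under a geometric condition that its proof uses tacitly, and we show that this constant is false without that condition.
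\end{abstract}

\section{Introduction}

In noiseless binary classification, one has to recover a set $\Omega\subset[0,1]^d$, $d\geq 2$, from a sample
\begin{equation}\label{sample}
S=\{(\x_i,y_i)\}_{i=1}^n,\qquad y_i=\one_\Omega(\x_i),
\end{equation}
whose points are drawn independently from a Borel probability measure $\mu$ on $[0,1]^d$. The difficulty depends on the regularity of the decision boundary\footnote{The boundary may be taken in $[0,1]^d$ or in $\mathbb{R}^d$. Everything below holds for both conventions.} $\partial\Omega$ and on how much mass lies close to it. We consider two conditions on $\mu$, the margin condition \cite{SVM} and tube compatibility \cite{CPV}. Here $\x^{(i)}$ denotes $\x$ with its $i$-th entry deleted, and $\dist$ is the Euclidean distance.
\begin{enumerate}[label=(M)]
\item\label{M} For all $\epsilon>0$, the set $B_\epsilon^*:=\{\x\in[0,1]^d:\dist(\x,\partial\Omega)\leq\epsilon\}$ satisfies $\mu(B_\epsilon^*)\leq C_2\epsilon^\gamma$.
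\end{enumerate}
\begin{enumerate}[label=(T)]
\item\label{T} For all measurable $f:[0,1]^{d-1}\to[0,1]$, all $i$ and all $\epsilon\in(0,1]$, the tube $\{\x\in[0,1]^d:|x_i-f(\x^{(i)})|\leq\epsilon\}$ of width $\epsilon$ has $\mu$-measure at most $C_3\epsilon^\alpha$.
\end{enumerate}
Condition \ref{T} extends to real-valued $f$, because clipping $f$ to $[0,1]$ only enlarges the tube. Taking $\epsilon=1$ shows that it forces $C_3\geq1$.

Garc\'ia and Petersen \cite[Theorems 2 and 3]{GP} stated approximation and learning rates for neural networks (NNs) under \ref{M} and \ref{T}, when $\partial\Omega$ is described on $M$ rectangles by functions of Barron type. Our purpose is to prove these results in an elementary way. We obtain the following.

\begin{enumerate}[label=(\roman*)]
\item Theorem \ref{thmA}. We prove the approximation theorem of \cite{GP} with its constant, architecture and weight bounds, for every $\gamma>0$. As in the proof in \cite{GP}, we use that the distance to $\partial\Omega$ is at most the vertical distance to the local graph. We record this as condition \ref{G}.

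\item Theorems \ref{thmB} and \ref{thmC}. Without \ref{G} and without \ref{T}, the same formula gives the rate $N^{-\gamma/2}$ with the same size bounds and a different constant. The learning theorem of \cite{GP} then follows in full, from \ref{M} alone.

\item Proposition \ref{counter}. Condition \ref{G} is not among the printed hypotheses of \cite[Theorem 2]{GP}, and without it the printed inequality is false. So one must either keep \ref{G}, as in (i), or change the constant, as in (ii).
\end{enumerate}

\subsection{Background}

The construction in \cite{GP} follows \cite[Theorem 3.7]{CPV}, which builds on \cite{PV18}. Each local boundary function is replaced by a shallow NN, composed with an approximate Heaviside function, and cut off by an approximate partition of unity made of trapezoids. Every stage has its own error sets, narrow rectangles form a separate case, and the range of the NN is controlled through the disjointness of the rectangles. In addition, the Heaviside stage costs a factor $2^\gamma$, which the final estimate in \cite{GP} replaces by $2$. This is valid only for $\gamma\leq1$.

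We keep the first stage and the use of tubes from \cite{CPV}, and the use of the margin from \cite{GP}. In place of the other two stages, we subtract from each shallow NN a large multiple of the distance to its rectangle, add the positive parts, and clip once. This is the familiar penalty device from optimization, and it is related to the ReLU cutoff of \cite{PV18}. It leaves one exceptional set, produces no factor $2^\gamma$, and allows the rectangles to overlap. For Theorem \ref{thmB} we also move the evaluation point away from the faces of the rectangles. Shifts serve a similar purpose in \cite{LSYZ}.

The learning bound in \cite{GP}, like that in \cite{PV21}, is deduced from a general theorem of \cite{KOK}. That theorem has five hypotheses, including a variance bound and a bracketing entropy bound, and rests on an empirical process inequality from \cite{SW}. For noiseless labels, the classical multiplicative Chernoff argument on a finite net (compare \cite{Haussler}) is enough, and we give it in full.

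Among related results, \cite{Fourmann} considers Barron boundaries with no data near the boundary, and \cite{LPFL} treats a single boundary graph of class $RBV^2$ under \ref{T}. Minimax lower bounds under \ref{M} are proved in \cite{GP25}.

\subsection{Neural networks}

Let $\varrho(t):=\max\{0,t\}$. A ReLU-NN with architecture $(d_0,\ldots,d_{L+1})$ is a composition of affine maps $\mathbb{R}^{d_l}\to\mathbb{R}^{d_{l+1}}$, $l=0,\ldots,L$, with $\varrho$ applied entrywise after each map but the last. It has $L$ hidden layers and is called shallow if $L=1$. By its weights we mean all coefficients of these maps, biases included. We write $\mathcal{NN}_*(d,N,W,B)$ for the ReLU-NNs that map $[0,1]^d$ into $[0,1]$, have three hidden layers of at most $N$ neurons each, and have at most $W$ non-zero weights, all in $[-B,B]$.

\subsubsection{The hinge loss}

For $t\in[0,1]$ and $y\in\{0,1\}$, the hinge loss is
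\begin{equation}\label{hinge}
\phi(t,y):=\max\{0,1-(2y-1)(2t-1)\}=2|t-y|.
\end{equation}
The empirical $\phi$-risk and the $0$--$1$ risk of a measurable $f:[0,1]^d\to[0,1]$ are
\[
\widehat{\mathcal{E}}_{\phi,S}(f):=\frac1n\sum_{i=1}^n\phi(f(\x_i),y_i)
\quad\text{and}\quad
\mathcal{E}(f):=\mu\left(\left\{\one_{[1/2,1]}\circ f\neq\one_\Omega\right\}\right).
\]

\subsubsection{Covering entropy}

An $\epsilon$-net for a class of functions on $[0,1]^d$ is a set $\mathcal{G}$ such that each member of the class is within $\epsilon$ of some $g\in\mathcal{G}$ in the supremum norm. Bounds of the following kind are standard \cite{SH,PV21}. We include the argument for completeness.

\begin{lem}\label{entropy}
Let $N\geq d$, $B\geq1$, $\epsilon\in(0,1]$ and $A:=(N+1)B$. Then $\mathcal{NN}_*(d,N,W,B)$ has an $\epsilon$-net of at most $(48A^6/\epsilon)^W$ continuous functions with values in $[0,1]$.
\end{lem}

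\begin{proof}
Pad each NN with zeros to the architecture $(d,N,N,N,1)$, and round its weights towards zero to multiples of $\eta:=\epsilon/(4A^4)$. On $[0,1]^d$, the outputs of layer $l$ are bounded by $A^l$. Their rounding error $e_l$ therefore satisfies $e_0=0$ and $e_l\leq Ae_{l-1}+\eta A^l$, so $e_4\leq4\eta A^4=\epsilon$. A rounded NN is specified by $W$ pairs of a position and a value. There are at most $4N(N+1)$ positions and $3B/\eta$ values, hence at most $48A^6/\epsilon$ pairs. Finally, clip the rounded NNs to $[0,1]$.
\end{proof}

\subsection{Barron approximation space}

Following \cite{CPV,GP}, a function $f:[0,1]^k\to\mathbb{R}$ belongs to $\mathcal{BA}_C$ if, for every $N\in\mathbb{N}$, some shallow ReLU-NN $g$ with $N$ hidden neurons satisfies
\begin{equation}\label{BA}
\norm{f-g}_\infty\leq C\sqrt{k/N}
\end{equation}
and has weights bounded by $(5+\vartheta)\sqrt C$. Here $\vartheta\in[0,2]$ is a constant determined by the domain, whose value will not matter. The name reflects that Barron's functions \cite{Barron} have this property \cite[Proposition 2.2]{CPV}. We only use the definition.

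\subsubsection{Barron regular boundaries}

A compact set $\Omega\subset[0,1]^d$ belongs to $\mathcal{R}_{\mathcal{BA}_C}(d,M)$ if it is covered by non-degenerate rectangles $Q_m=\prod_{j=1}^d[a_{mj},b_{mj}]\subset[0,1]^d$, $m=1,\ldots,M$, with disjoint interiors, such that
\begin{equation}\label{cover}
\one_\Omega=\one_{\{s_m>0\}}\ \text{ Lebesgue-a.e.\ on } Q_m,
\quad\text{where}\quad s_m(\x):=\sigma_m\big(f_m(\x^{(i_m)})-x_{i_m}\big),
\end{equation}
for a sign $\sigma_m\in\{\pm1\}$, an index $i_m$, and a continuous $f_m:[0,1]^{d-1}\to[0,1]$ in $\mathcal{BA}_C$. This is the class of \cite{GP}, since graphs are null sets and $\mathcal{BA}_C$ is invariant under permutations of the variables.

Away from the boundary, \eqref{cover} holds pointwise in the following form: for $\x\in Q_m\setminus\partial\Omega$,
\begin{equation}\label{sign}
\x\in\Omega\ \Rightarrow\ s_m(\x)\geq0,
\qquad
\x\notin\Omega\ \Rightarrow\ s_m(\x)\leq0.
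\end{equation}
Indeed, if $s_m(\x)\neq0$, then both indicators in \eqref{cover} are constant on a neighborhood of $\x$ in $Q_m$. This neighborhood has positive volume, so they agree at $\x$.

The proof in \cite[Appendix A.1]{GP} takes the vertical projection of $\x$ onto the graph of $f_m$ to be a point of $\partial\Omega$, and in this way obtains the inequality in the next condition.
\begin{enumerate}[label=(G)]
\item\label{G} $\dist(\x,\partial\Omega)\leq|s_m(\x)|$ for all $m$ and all $\x\in Q_m$.
\end{enumerate}
It holds whenever the graph of each $f_m$ over the base of $Q_m$ is part of $\partial\Omega$. It can fail when a graph leaves its rectangle.

\section{Main results}

We work with the parameters of \cite{GP}.

\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} Fix integers $d\geq2$ and $M,N\geq1$, constants $C_1,C_2,C_3,\gamma>0$ and $\alpha\in(0,1]$, and a set $\Omega\in\mathcal{R}_{\mathcal{BA}_{C_1}}(d,M)$. We abbreviate
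\[
\delta:=C_1\sqrt{(d-1)/N},\qquad
B(N):=(1+\sqrt{C_1})\left(7+N/C_1+(N/C_1)^{\gamma/\alpha}\right).
\]
\item\label{P2} For a sample of size $n$, put\footnote{The formula for $B_n$ in \cite{GP} contains $N$, which is set to $\widehat N_n$ in the proof there.}
\begin{gather*}
\widehat N_n:=\left\lceil(7Md)^{2/\gamma}(d-1)C_1^2\max\{C_2,C_3\}^{2/\gamma}n^{2/(2+\gamma)}\right\rceil,\\
N_n:=M(4(d+1)+\widehat N_n+1)+d+1,\quad
W_n:=41Md^2\widehat N_n,\quad
B_n:=\lceil B(\widehat N_n)\rceil.
\end{gather*}
\end{enumerate}

We begin with the approximation theorem. In \cite{GP}, the numbers $3$ and $8$ below are $3.5$ and $41$.

\begin{theo}\label{thmA}
Assume \textnormal{\ref{P1}} and \textnormal{\ref{G}}. There is a ReLU-NN $\Phi$ such that every $\mu$ with \textnormal{\ref{M}} and \textnormal{\ref{T}} satisfies
\[
\mu(\{\Phi\neq\one_\Omega\})\leq 3Md(d-1)^{\gamma/2}C_1^\gamma N^{-\gamma/2}\max\{C_2,C_3\}.
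\]
The NN takes values in $[0,1]$ and has the architecture
\[
\mathcal{A}=\big(d,\,M(2(d+1)+N),\,M(2d+2),\,M,\,1\big),
\]
hence $M(4(d+1)+N+1)+d+1$ neurons. It has at most $8Md^2N$ non-zero weights, all bounded in absolute value by $B(N)$.
\end{theo}

The $\ell^1$-distance to a rectangle $R=\prod_j[a_j,b_j]$ is the shallow NN
\[
D(\x,R):=\sum_{j=1}^d\big(\varrho(a_j-x_j)+\varrho(x_j-b_j)\big),
\]
and our whole construction is
\begin{equation}\label{Phi}
\Phi(\x):=\min\left\{1,\ \frac1h\sum_m\varrho\Big(u_m(\x)-\frac{D(\x,R_m)}{h}\Big)\right\}.
\end{equation}
To prove Theorem \ref{thmA}, we take $R_m=Q_m$, $h=\delta^{\gamma/\alpha}$, and for $u_m$ a shallow approximation of $s_m$. Then $\Phi=\one_\Omega$ outside $B_\delta^*$ and $M(2d+1)$ tubes of width $h$.

If the rectangles $R_m$ are enlarged so that they overlap, the tubes are no longer needed. This gives the rate for every set of the class.

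\begin{theo}\label{thmB}
Assume \textnormal{\ref{P1}}. There is a ReLU-NN $\Phi$, with the range, architecture and weight bounds of Theorem \ref{thmA}, such that every $\mu$ with \textnormal{\ref{M}} satisfies
\[
\mu(\{\Phi\neq\one_\Omega\})\leq(12M\sqrt d)^\gamma(d-1)^{\gamma/2}C_1^\gamma N^{-\gamma/2}\max\{1,C_2\}.
\]
\end{theo}

We next turn to learning from the sample \eqref{sample}.

\begin{theo}\label{thmC}
Assume \textnormal{\ref{P1}} and \textnormal{\ref{P2}}, and let $\mu$ satisfy \textnormal{\ref{M}}. With probability at least $1-n^{-1}$, every minimizer $\widehat f_{\phi,S}$ of $\widehat{\mathcal{E}}_{\phi,S}$ over $\mathcal{NN}_*(d,N_n,W_n,B_n)$ satisfies
\[
\mathcal{E}(\widehat f_{\phi,S})\leq c\,n^{-\gamma/(2+\gamma)}(1+\log n),
\]
where $c$ depends only on $d,M,C_1,C_2,C_3,\alpha,\gamma$.
\end{theo}

In particular, this covers any member of the class that minimizes $\widehat{\mathcal{E}}_{\phi,S}$ over all measurable functions, which is how the estimator is written in \cite{GP}. For the proof, we apply Markov's inequality to the NN of Theorem \ref{thmB} and to the elements of the net of Lemma \ref{entropy}.

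\begin{remark}
Since $\mathcal{E}\leq1$, any measurable choice of minimizer also satisfies
\[
\mathbb{E}_S\,\mathcal{E}(\widehat f_{\phi,S})\leq(c+1)\,n^{-\gamma/(2+\gamma)}(1+\log n).
\]
\end{remark}

Our last result explains why the approximation theorem is stated in two forms. It is not used in the other proofs.

\begin{prop}\label{counter}
Theorem \ref{thmA} is false without \textnormal{\ref{G}}, even with $3.5$ and $41$ in place of $3$ and $8$.
\end{prop}

The example is a stack of $M$ thin slabs. Bumps of height $1/M$ in the functions $f_m$ then determine the labels of $M^2$ well separated columns, and $O(Md^2N)$ weights are too few to store these labels.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thmA}}

We first read off the properties of formula \eqref{Phi}.

\begin{lem}\label{glue}
Let $h>0$. For at most $M$ indices $m$, let $R_m\subset[-2,2]^d$ be a rectangle, and let $u_m$ be a shallow ReLU-NN with $N+1$ hidden neurons, weights bounded by $\beta$, and $u_m\leq2$ on $[0,1]^d$. Then \eqref{Phi} is a $[0,1]$-valued ReLU-NN with architecture $\mathcal{A}$ and at most $8Md^2N$ non-zero weights, bounded by $\max\{2,\beta,1/h\}$. For $\x\in[0,1]^d$,
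\begin{enumerate}[label=\textnormal{(\alph*)}]
\item\label{isone} $\Phi(\x)=1$ if, for some $m$, we have $\x\in R_m$ and $u_m(\x)\geq h$;
\item\label{iszero} $\Phi(\x)=0$ if, for each $m$, we have $D(\x,R_m)\geq2h$ or $u_m(\x)\leq0$.
\end{enumerate}
\end{lem}

\begin{proof}
All summands in \eqref{Phi} are non-negative. In \ref{isone} one of them is at least $h$, and in \ref{iszero} all of them vanish. Since $\min\{1,t\}=1-\varrho(1-t)$, formula \eqref{Phi} is a NN with architecture $(d,M(N+2d+1),M,1,1)$ and the stated weight bound. Adding neurons with zero weights gives $\mathcal{A}$. Each neuron of the first hidden layer has at most $d+1$ incoming weights and one outgoing weight. So the number of non-zero weights is at most
\[
M(N+2d+1)(d+2)+2M+3\leq M\cdot3dN\cdot2d+5M\leq8Md^2N.\qedhere
\]
\end{proof}

If $\delta\geq1$, then $\Phi=0$ proves the theorem, because $C_3\geq1$. Let $\delta<1$. Choose $g_m$ for $f_m$ as in \eqref{BA} and put
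\begin{equation}\label{ell}
\ell_m(\x):=\sigma_m\big(g_m(\x^{(i_m)})-\varrho(x_{i_m})\big),
\quad\text{so that}\quad|\ell_m-s_m|\leq\delta\ \text{ on }[0,1]^d.
\end{equation}
As $\ell_m\leq1+\delta\leq2$ on $[0,1]^d$, Lemma \ref{glue} applies with $u_m:=\ell_m$, $R_m:=Q_m$ and $h:=\delta^{\gamma/\alpha}$. Since $1/\delta\leq N/C_1$, the weights are bounded by $\max\{2,7\sqrt{C_1},1/h\}\leq B(N)$.

Let $E$ be the union of $B_\delta^*$ and the $M(2d+1)$ tubes
\[
\{|\ell_m|\leq h\},\qquad\{a_{mj}-2h\leq x_j\leq a_{mj}\},\qquad\{b_{mj}\leq x_j\leq b_{mj}+2h\},
\]
each of width $h$. By \ref{M} and \ref{T},
\[
\mu(E)\leq C_2\delta^\gamma+M(2d+1)C_3h^\alpha\leq3Md\,\delta^\gamma\max\{C_2,C_3\}.
\]
It remains to show that $\Phi(\x)=\one_\Omega(\x)$ for $\x\in[0,1]^d\setminus E$. Fix such a point and an index $m$.
\begin{itemize}
\item If $\x\notin Q_m$, then $D(\x,Q_m)>2h$, because $\x$ avoids the tubes along the faces.
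\item If $\x\in Q_m$, then $|s_m(\x)|>\delta$ by \ref{G}, so $\ell_m(\x)$ has the sign of $s_m(\x)$. Also $|\ell_m(\x)|>h$. By \eqref{sign}, we get $\ell_m(\x)>h$ if $\x\in\Omega$, and $\ell_m(\x)<0$ if $\x\notin\Omega$.
\end{itemize}
Every point of $\Omega$ lies in some $Q_m$. Hence \ref{isone} applies if $\x\in\Omega$, and \ref{iszero} applies if $\x\notin\Omega$.\qed

\subsection{Proof of Theorem \ref{thmB}}

Put $r:=6M\delta$. We may assume $2r\sqrt d<1$, since otherwise $\Phi=0$ suffices. By \ref{M}, it is enough to achieve $\Phi=\one_\Omega$ outside $B^*_{2r\sqrt d}$.

Keep only the indices $m$ for which all sides of $Q_m$ have length at least $6\delta$. For these, let
\[
\pi_m:\ R_m:=\prod_{j=1}^d[a_{mj}-r,b_{mj}+r]\ \longrightarrow\ \prod_{j=1}^d[a_{mj}+3\delta,b_{mj}-3\delta]
\]
be the affine surjection that contracts each coordinate towards the center of $Q_m$, extended affinely to $\mathbb{R}^d$. It maps $[0,1]^d$ into itself. In the maximum norm, it moves points of $R_m$ by at most $r+3\delta$, and both $\pi_m$ and $\mathrm{id}-\pi_m$ are $1$-Lipschitz.

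With $\ell_m$ from \eqref{ell}, we apply Lemma \ref{glue} to $h:=\delta$ and $u_m:=\ell_m\circ\pi_m-\delta$. On $[0,1]^d$,
\begin{equation}\label{sandwich}
s_m\circ\pi_m-2\delta\leq u_m\leq s_m\circ\pi_m\leq1.
\end{equation}
Each coordinate of $\pi_m$ has the form $\lambda x_j+\tau$ with $\lambda,\tau\in[0,1]$, so we can take $\beta=1+7d\sqrt{C_1}$. Since $N/C_1\geq\sqrt{d-1}/\delta>12\sqrt{d(d-1)}>7d$, both $\beta$ and $1/h$ are at most $B(N)$.

Let $\x\in[0,1]^d\setminus B^*_{2r\sqrt d}$. The box $K:=\{\bm y\in[0,1]^d:\norm{\bm y-\x}_\infty\leq2r\}$ is connected and does not meet $\partial\Omega$. Hence $\one_\Omega$ is constant on $K$. Note that $r+6\delta\leq2r$.
\begin{itemize}
\item Suppose $\x\notin\Omega$. If $D(\x,R_m)<2\delta$, then $\pi_m(\x)\in Q_m$ and $\norm{\pi_m(\x)-\x}_\infty\leq r+5\delta$. Thus $\pi_m(\x)\in Q_m\cap K$, and \eqref{sign} and \eqref{sandwich} give $u_m(\x)\leq0$. By \ref{iszero}, $\Phi(\x)=0$.

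\item Suppose $\x\in\Omega$. Take an axis-aligned cube $K_0\subset K$ of side $r$ containing $\x$. The original $M$ rectangles cover $K_0$, so some $Q_m\cap K_0$ has volume at least $r^d/M$. All its sides then have length at least $r/M=6\delta$. Therefore this index $m$ was kept, and $\x\in R_m$. Let $\bm z$ be obtained from $\pi_m(\x)$ by adding $3\delta\sigma_m$ to the coordinate $i_m$. Then $\bm z\in Q_m\cap K$, so \eqref{sign} gives
\[
0\leq s_m(\bm z)=s_m(\pi_m(\x))-3\delta.
\]
By \eqref{sandwich}, $u_m(\x)\geq\delta$, and by \ref{isone}, $\Phi(\x)=1$.\qed
\end{itemize}

\subsection{Proof of Theorem \ref{thmC}}

For measurable $f:[0,1]^d\to[0,1]$, write
\[
L(f):=\int|f-\one_\Omega|\,d\mu,\qquad
\widehat L(f):=\frac1n\sum_{i=1}^n|f(\x_i)-y_i|.
\]
By \eqref{hinge}, $\widehat f:=\widehat f_{\phi,S}$ minimizes $\widehat L$ over $\mathcal{NN}_*(d,N_n,W_n,B_n)$. Moreover $\mathcal{E}(f)\leq2L(f)$, because $|f-\one_\Omega|\geq1/2$ at misclassified points. For $z\in[0,1]$ we have $e^z\leq1+2z$ and $e^{-z}\leq1-z/2$. So, by independence, every fixed $f$ satisfies
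\begin{equation}\label{moments}
\mathbb{E}_S\,e^{n\widehat L(f)}\leq e^{2nL(f)}
\quad\text{and}\quad
\mathbb{E}_S\,e^{-n\widehat L(f)}\leq e^{-nL(f)/2}.
\end{equation}

Let $\Phi\in\mathcal{NN}_*(d,N_n,W_n,B_n)$ be given by Theorem \ref{thmB} with $N=\widehat N_n$. Let $\mathcal{G}$ be the $(1/n)$-net for this class from Lemma \ref{entropy}, and put $t:=\log(n(|\mathcal{G}|+1))$. By \eqref{moments} and Markov's inequality, each of the $|\mathcal{G}|+1$ inequalities
\[
\widehat L(\Phi)\leq2L(\Phi)+\frac tn,\qquad
L(g)\leq2\widehat L(g)+\frac{2t}n\quad(g\in\mathcal{G})
\]
fails with probability at most $e^{-t}$. Thus all of them hold with probability at least $1-1/n$. On this event, choose $g\in\mathcal{G}$ within $1/n$ of $\widehat f$. Then $\widehat L(g)\leq\widehat L(\widehat f)+1/n\leq\widehat L(\Phi)+1/n$, and so
\[
L(\widehat f)\leq L(g)+\frac1n\leq2\widehat L(\Phi)+\frac{2t+3}n\leq4L(\Phi)+\frac{4t+3}n.
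\]
Theorem \ref{thmB} gives $L(\Phi)\leq\mu(\{\Phi\neq\one_\Omega\})\lesssim n^{-\gamma/(2+\gamma)}$. Since $N_n$ and $B_n$ grow polynomially in $n$, Lemma \ref{entropy} gives
\[
t\lesssim W_n(1+\log n)\lesssim n^{2/(2+\gamma)}(1+\log n).
\]
The implied constants depend only on $d,M,C_1,C_2,C_3,\alpha,\gamma$, and the claim follows.\qed

\subsection{Proof of Proposition \ref{counter}}

Let $k$ be a large even integer, put $r:=1/(12k)$, and choose
\begin{gather*}
d=k+1,\quad M=2^{k/2},\quad N=4k/r^2,\quad\gamma=2k,\quad\alpha=1,\\
C_1=1,\quad C_2=r^{-\gamma},\quad C_3=1/r.
\end{gather*}
Then $\delta=r/2$ and $C_3\leq C_2$.

\medskip
\noindent\textbullet~\textbf{The sets.} For $J\subset\{0,1\}^k$ and $m=1,\ldots,M$, define
\[
Q_m:=[0,1]^k\times\Big[\frac m{4M},\frac{m+1}{4M}\Big],\qquad
f_m(\bm z):=\frac{m-1}{4M}+\frac1M\sum_{\bm v\in J}\varrho\big(1-2\norm{\bm z-\bm v}_1\big),
\]
and $\Omega_J:=\bigcup_m\{\x\in Q_m:x_d\leq f_m(\x^{(d)})\}$. At each point at most one summand is non-zero, so $0\leq f_m\leq1$.

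The map $\bm z\mapsto\norm{\bm z-\bm v}_1$ is affine on $[0,1]^k$. Hence $f_m$ is a shallow NN with at most $2^k=M^2$ hidden neurons. After moving a factor $2k$ out of each ReLU, its weights are bounded by $1$. For $N'<M^2$ neurons, the constant $(m-1)/(4M)$ approximates $f_m$ within $1/M\leq\sqrt{k/N'}$. Thus $f_m\in\mathcal{BA}_1$ and $\Omega_J\in\mathcal{R}_{\mathcal{BA}_1}(d,M)$.

For $\bm v\in\{0,1\}^k$, consider the open column
\[
Z_{\bm v}:=\{\x\in(0,1)^d:\norm{\x^{(d)}-\bm v}_1<1/4,\ 1/16<x_d<1/4\}\subset\bigcup_mQ_m.
\]
Over its base, $f_m>(m+1)/(4M)$ if $\bm v\in J$, and $f_m=(m-1)/(4M)$ otherwise. So $Z_{\bm v}\subset\Omega_J$ in the first case and $Z_{\bm v}\cap\Omega_J=\emptyset$ in the second. In both cases $Z_{\bm v}$ does not meet $\partial\Omega_J$.

\medskip
\noindent\textbullet~\textbf{The measure.} Let $\mu$ have independent coordinates, the first $k$ uniform on $[r,2r]\cup[1-2r,1-r]$ and the last uniform on $[1/10,1/5]$. Their densities are at most $1/(2r)$, so \ref{T} holds by Fubini's theorem. The open ball of radius $r$ around any point of the support lies in a column, since $3rk=1/4$. Hence $\mu(B_\epsilon^*)=0$ for $\epsilon<r$, and \ref{M} holds for every $\Omega_J$. Each column has measure $2^{-k}$.

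\medskip
\noindent\textbullet~\textbf{Counting.} Suppose the theorem held without \ref{G}. For every $J$ there would be a NN $\Phi_J$ of the stated size with
\[
\mu(\{\Phi_J\neq\one_{\Omega_J}\})\leq3.5Md\,2^{-\gamma}=3.5(k+1)2^{-3k/2}<2^{-k-1}.
\]
If $\bm v$ belongs to exactly one of $J$ and $J'$, then $Z_{\bm v}$ contains a point at which both $\Phi_J$ and $\Phi_{J'}$ are exact. Thus $\norm{\Phi_J-\Phi_{J'}}_\infty=1$ whenever $J\neq J'$, and a $(1/3)$-net for these NNs needs at least $2^{M^2}$ elements.

On the other hand, Lemma \ref{entropy} applies with $W=41Md^2N=O(Mk^5)$ and $\log A=O(k\log k)$. It yields $M^2=O(Mk^6\log k)$, which contradicts $M=2^{k/2}$ for large $k$.\qed

\end{document}
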